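# The memory cost of correcting imbalance in Nash equilibrium seeking over time-varying directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pseudo-gradient Nash equilibrium seeking under partial-decision information, in strongly monotone games with $N$ agents and condition number $\kappa$. On a fixed digraph, Bianchi and Grammatico compensate for row stochastic weights by rescaling the agents' steps with the Perron-Frobenius eigenvector. We determine how much memory a rescaling needs when the network varies, among rules that compute the scaling factors (gains) from the past and present weight matrices. For $N\ge3$, every finite-state rule fails in some quadratic game for all small step sizes, even on strongly connected graphs with equal-neighbor weights. If the weights can vary freely above a positive lower bound, and the gains on well-connected networks must stay within a fixed ratio (at least $4N$), then $N(N-2)\log_2\kappa+O(1)$ bits are necessary and sufficient. The lower bound covers centralized rules. It is attained by a fully-distributed algorithm that converges linearly over jointly connected digraphs.

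## I. Introduction

In many networked games, the cost of an agent depends on decisions that it cannot observe. A standard remedy is for each agent to estimate the joint strategy, average this estimate with those of its neighbors, and take a gradient step in its own variable. In strongly monotone games this method converges linearly if the weights are doubly stochastic, even when they vary in time [2].

On directed networks the natural weights are only row stochastic, and averaging then amplifies the steps of some agents relative to others. Bianchi and Grammatico [1] cancel this effect on a fixed graph. Following a technique from optimization [3], they divide the step of agent $i$ by the entry $q_i$ of the Perron-Frobenius (PF) eigenvector. They leave jointly connected networks open. The obstacle there is that the eventual influence of a step depends on graphs that have not yet occurred.

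Later work has mostly dispensed with the rescaling. Unscaled gradient play over time-varying digraphs is analyzed in [4], and network-independent step sizes are obtained in [5] under diagonal dominance. For zero-sum games between subnetworks, Lou et al. [6] had shown that equal steps can fail on unbalanced graphs, and had given adaptive corrections for two special kinds of switching. Closest to our algorithm is the protocol of Liang, Song and Yuan [7]. It achieves average consensus over time-varying row stochastic networks by resetting one entry of an auxiliary vector at each node, and it serves as an inner loop for optimization. To our knowledge, no lower bound is available on what a correction must remember.

*Contribution:* We keep the iteration of [1] and replace $1/q_i$ by an arbitrary nonnegative gain, computed from the network history.

- For $N\geq3$, no finite-state rule gives convergence for small steps in all strongly monotone games. Switching among at most ten strongly connected graphs with equal-neighbor weights suffices to show this (§III-A).
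- On complete graphs with varying weights, a rule whose gains have bounded ratios needs $N(N-2)\log_2\kappa-O(1)$ bits to handle condition number $\kappa$. With bounded memory, the ratio must instead grow at least as $\kappa^{2N-2}$ (§III-B).
- A single-loop, fully-distributed rule matches the memory bound and converges linearly over jointly connected digraphs, which answers the connectivity question in [1]. Without constraints, or with a relaxed projection, its step size does not depend on the network (§IV).

The lower bounds concern this iteration. They do not cover gains that depend on the strategies, or schemes such as [9], in which an agent does not average its own action.

*Basic notation:* $\mathbf 1$ is the all-ones vector, $e_i$ is the $i$-th canonical vector, and $U_0:=\frac1N\mathbf 1\mathbf 1^\top$. The Euclidean norm and projection are $\|\cdot\|$ and $\mathrm{proj}$, and $\operatorname{osc}(y):=\max_iy_i-\min_iy_i$. We write $\lfloor z\rfloor_\delta:=\delta\lfloor z/\delta\rfloor$ for $\delta>0$, and $\lfloor z\rfloor_0:=z$.

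## II. Mathematical setup

### A. The game

Agent $i\in\mathcal I:=\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$. Let $n:=\sum_in_i$, $F_i:=\nabla_{x_i}J_i$ and $F:=\operatorname{col}((F_i)_{i\in\mathcal I})$.

**Standing Assumption 1.** The sets $\Omega_i$ are nonempty, closed and convex. Each $J_i$ is continuous, and is convex and continuously differentiable in $x_i$. The mapping $F$ is $\mu$-strongly monotone and $\ell$-Lipschitz on $\mathbb R^n$. □

We call $\kappa:=\ell/\mu$ the *condition number*. There is a unique Nash equilibrium $x^*$, characterized by $\langle F_i(x^*),z-x_i^*\rangle\ge0$ for all $i$ and $z\in\Omega_i$ [10, Prop. 1.4.2, Th. 2.3.3]. By a *quadratic game* we mean a game satisfying Standing Assumption 1 with $\Omega_i=\mathbb R$ and $F$ linear.

### B. Network communication

In round $k$, agent $i$ gives weight $w_{i,j}^k\ge0$ to the message of agent $j$. The matrix $W^k=[w^k_{i,j}]$ is row stochastic.

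**Standing Assumption 2.** There are an integer $T\ge1$ and $\eta>0$ such that, for all $k$, every entry of $W^{k+T-1}\cdots W^k$ is at least $\eta$. □

This holds for jointly connected networks [7, Prop. 1]: all nodes have self-loops, the positive weights are bounded away from zero, and the union of the graphs over every window of some fixed length is strongly connected.

The lower bounds use two well-connected families.

- $\mathcal W_{\rm eq}$ consists of $U_0$ and the matrices $W_{a,B}$, for $a\in B\subseteq\{1,2,3\}$ and $|B|\ge2$. Row $a$ of $W_{a,B}$ is uniform on $B$, and the other rows are uniform on $\mathcal I$. These are the equal-neighbor weights of at most ten strongly connected graphs.
- $\mathcal W_{\rm c}$ consists of the row stochastic matrices whose entries are all at least $\frac1{2N}$.

### C. Partial-decision information and gain rules

Agent $i$ stores $\boldsymbol x_i\in\mathbb R^n$, formed by its action $\boldsymbol x_{i,i}$ and its estimates $\boldsymbol x_{i,-i}$ of the other actions. Given steps $\alpha^k>0$ and *gains* $\varphi_i^k\ge0$, it performs

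$$\hat{\boldsymbol x}_i^k=\textstyle\sum_jw_{i,j}^k\boldsymbol x_j^k,\qquad \boldsymbol x_{i,-i}^{k+1}=\hat{\boldsymbol x}_{i,-i}^k,\tag{1}$$

$$\boldsymbol x_{i,i}^{k+1}=\mathrm{proj}_{\Omega_i}\big(\hat{\boldsymbol x}_{i,i}^k-\alpha^k\varphi_i^kF_i(\hat{\boldsymbol x}_i^k)\big).\tag{2}$$

For a fixed network and $\varphi^k_i=1/q_i$, this is [1, Alg. 1]. Convergence means that $\boldsymbol x_i^k\to x^*$ for all $i$.

**Definition 1.** A *gain rule* consists of a set of states, an initial state $s^0$, and an arbitrary map $(s^k,W^k)\mapsto(s^{k+1},\varphi^k)$. A rule with $S$ states uses $\log_2S$ bits. It has *spread at most* $\Gamma$ if, for some $c>0$, all gains produced in response to matrices in $\mathcal W_{\rm c}$ lie in $[c,c\Gamma]$. □

A rule may be centralized and sees the current matrix exactly. Only what it carries between rounds is counted, and the estimates $\boldsymbol x_i$ are not counted. For example, dividing by the PF eigenvector of $W^k$ (normalized to sum $1$) uses one state and has spread at most $2N$.

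**Definition 2.** A rule *fails* in a game over a family $\mathcal W$ if there is $\alpha_0>0$ with the following property. For every nonincreasing sequence $(\alpha^k)$ in $(0,\alpha_0]$, there are a sequence $(W^k)$ in $\mathcal W$ and an initial condition for which (1)-(2) does not converge. □

*Remark 1.* Failure excludes both regimes of [1], small fixed steps and vanishing steps. Scaling all costs down preserves $\kappa$ and is equivalent to shrinking the steps. Hence the bound $\alpha_0$ is no restriction for a step sequence chosen independently of the game. □

## III. Lower bounds on memory

Fix a rule with $S$ states and a finite alphabet $\mathcal A\ni U_0$ of row stochastic matrices with positive diagonals. Choose a state $s^*$, reachable from $s^0$, in a terminal strongly connected component of the transition graph. Every word read from $s^*$ can then be extended by at most $S-1$ letters so as to return to $s^*$.

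Suppose that a word $w=(W_0,\dots,W_{L-1})$, read from a given state, produces the gain matrices $\Phi_t=\operatorname{diag}(\varphi^t)$. Its *response* is $Z(w):=Z_L$, where

$$Z_0=0,\qquad Z_{t+1}=W_tZ_t+\Phi_t.\tag{3}$$

A *loop* is a word that begins with $U_0$ and leads from $s^*$ to $s^*$. Its *drift* is $d:=\frac1NZ(w)^\top\mathbf 1$. The entry $d_i$ is the total gain of agent $i$ that survives averaging. Since $WU_0=U_0$ for all row stochastic $W$, drifts add when loops are concatenated.

**Lemma 1.** Suppose that, along some sequence in $\mathcal A$, an agent has only finitely many nonzero gains. Then the rule fails over $\mathcal A$ in the quadratic game with $F(x)=x$. This applies if some drift has a zero entry. □

**Lemma 2.** Let $d^0$ and $d$ be positive drifts, let $a\ne b$, and let $r:=d_a^0/d_b^0$. Suppose that

$$|d_a-rd_b|\ge\varepsilon_0(d_a+rd_b)\tag{4}$$

for some $\varepsilon_0\in(0,\frac12]$. Then the rule fails over $\mathcal A$ in a quadratic game with $\kappa\le100\sqrt{\max\{r,1/r\}}/\varepsilon_0$. □

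Lemma 2 rests on the classical fact that switching between two stable rotations can cause instability [11]. It forces a successful rule to keep all drifts nearly parallel. The two theorems below show that this requires memory.

### A. Case 1: Equal-neighbor weights

**Theorem 1.** Let $N\ge3$. Every finite-state gain rule fails over $\mathcal W_{\rm eq}$ in some quadratic game. □

*Remark 2.* No bound on the spread is needed. Since $\mathcal W_{\rm eq}$ is finite, the theorem covers every rule that depends on a fixed number of recent matrices and a periodic clock. Examples are constant gains, the PF eigenvector of $W^k$, and the PF eigenvector of $W^k\cdots W^{k-m}$ for any fixed $m$. □

### B. Case 2: Varying weights on the complete graph

A rule designed for a given $\kappa$ may have finitely many states. The next result bounds their number.

**Theorem 2.** Let $N\ge3$. There is a constant $C_N$, depending only on $N$, such that every gain rule with $S$ states and spread at most $\Gamma$ fails over $\mathcal W_{\rm c}$ in a quadratic game with

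$$\kappa\le C_N\min\Big\{\Gamma^{5/2}S^{\frac1{N(N-2)}},\ \ \Gamma^{\frac1{2N-2}}S^{\frac1{N-2}}\Big\}.\qquad\square$$

The first bound has the sharp exponent in $S$, as shown in §IV. The second limits what can be gained by placing the agents on separate time scales: for bounded $S$, the spread must be at least of order $\kappa^{2N-2}$.

## IV. Fully-distributed Nash equilibrium seeking with optimal memory

In Algorithm 1, the entry $y_{i,l}$ records how much of the cumulative gain of agent $l$ has reached agent $i$, up to a shift common to all $l$. Agent $i$ takes exactly the gain that puts it one unit ahead of the slowest other agent. Resetting one's own entry after averaging is also the mechanism of [7], where the target is the constant $1/N$. Our moving target resembles the clock of a network synchronizer [8].

> **Algorithm 1**
>
> **Initialization:** fix $\alpha^k\equiv\alpha>0$ and $\delta\in\{0\}\cup\{1,\frac12,\frac13,\dots\}$. For all $i$, set $\boldsymbol x_i^0\in\mathbb R^n$ and $y_i^0=e_i\in\mathbb R^N$.
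>
> **In round $k$,** each agent $i$ computes
> $$\hat y_i^k=\textstyle\sum_jw^k_{i,j}y_j^k,\qquad m_i^k=\min_{l\ne i}\hat y^k_{i,l},\qquad \varphi_i^k=1+m_i^k-\hat y_{i,i}^k,$$
> $$y_{i,i}^{k+1}=1,\qquad y_{i,l}^{k+1}=\lfloor\hat y^k_{i,l}-m_i^k\rfloor_\delta\quad(l\ne i),$$
> and performs (1)-(2).

By induction, $y_i^k\in[0,1]^N$, its $i$-th entry is $1$, and some other entry is $0$. Thus only $N-2$ entries are free, and $\varphi_i^k\in[0,2]$. Moreover,

$$y_i^{k+1}=\hat y_i^k+\varphi_i^ke_i-m_i^k\mathbf 1+r_i^k,\qquad\operatorname{osc}(r_i^k)\le\delta,\tag{5}$$

where $r_i^k$ is the rounding error. We also consider the relaxed update

$$\boldsymbol x_{i,i}^{k+1}=\big(1-\tfrac{\varphi_i^k}2\big)\hat{\boldsymbol x}_{i,i}^k+\tfrac{\varphi_i^k}2\,\mathrm{proj}_{\Omega_i}\big(\hat{\boldsymbol x}_{i,i}^k-2\alpha F_i(\hat{\boldsymbol x}_i^k)\big),\tag{6}$$

which coincides with (2) when $\Omega_i=\mathbb R^{n_i}$.

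The analysis uses a single convex function of an agent's pair $(\boldsymbol x_i,y_i)$, so that averaging cannot increase its maximum over the agents. Translate coordinates so that $x^*=0$, and let $G(x):=F(x)-F(0)$. Define

$$H_y(u):=\sum_{i}\Big(y_i-\tfrac1N\mathbf 1^\top y\Big)\langle G_i(u),u_i\rangle,$$

$$\Psi(x,y):=\max_{u\in\mathbb R^n}\Big\{\|x\|^2-\tfrac12\|x-u\|^2+2\alpha H_y(u)\Big\}.$$

The maximization is a sup-convolution, as in [12]. It yields convexity even though $F$ is only Lipschitz.

**Lemma 3.** Let $\alpha\ell\le0.01$. On $\mathbb R^n\times[0,1]^N$, the function $\Psi$ is jointly convex and satisfies $0.98\|x\|^2\le\Psi(x,y)\le1.03\|x\|^2$. Furthermore,

$$\Psi(\boldsymbol x_i^{k+1},y_i^{k+1})\le\Big(1-\frac{\alpha\mu\varphi_i^k}N+400\lambda\alpha^2\ell^2+3\alpha\ell\delta\Big)\Psi(\hat{\boldsymbol x}_i^k,\hat y_i^k),$$

with $\lambda=1$ for update (2) and $\lambda=\varphi_i^k/2$ for update (6). □

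**Theorem 3.** Let $\chi:=\eta/(NT^2)$ and $\delta\le\chi/(100\kappa)$. Run Algorithm 1 either

(i) with update (2) and $\alpha\le\chi\mu/(12800\,\ell^2)$, or

(ii) with update (6) and $\alpha\le\mu/(400N\ell^2)$.

Then, for every initial condition and all $k$,

$$\max_i\|\boldsymbol x_i^k-x^*\|\le1.1\,e^{-\alpha\mu\chi k/16}\max_i\|\boldsymbol x_i^0-x^*\|.\qquad\square$$

*Proof.* Let $\psi_i^k:=\Psi(\boldsymbol x_i^k,y_i^k)$, $c:=\alpha\mu/(2N)$ and $\omega:=\alpha\mu\chi/16$. In both cases the factor in Lemma 3 is at most $1-c\varphi_i^k+\omega\le e^{2\omega}(1-c\varphi_i^k)$. By convexity, entrywise,

$$\psi^{k+1}\le e^{2\omega}\big(I-c\operatorname{diag}(\varphi^k)\big)W^k\psi^k.\tag{7}$$

We show that the gains cannot remain small for $T$ rounds. Fix $k$ and $j$, and let $P_t:=W^{k+T-1}\cdots W^{t+1}$, the empty product being $I$. Choose $l\neq j$ with $y_{j,l}^{k+T}=0$, and let $f(y):=(e_j-e_l)^\top y$. Then $f(y_i^k)\le1$ for all $i$, $f(y_l^k)\le0$, and $[P_{k-1}]_{j,l}\ge\eta$. Unrolling (5) gives

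$$1=f(y_j^{k+T})\le1-\eta+\sum_{t=k}^{k+T-1}[P_t]_{j,j}\varphi_j^t+T\delta.$$

Since $T\delta\le\eta/2$, some $t$ in the window has $[P_t]_{j,j}\varphi_j^t\ge\eta/(2T)$. Iterate (7), bounding the diagonal factor by $I$ in all other rounds. Since $c\eta/(2T)=4\omega T$,

$$\psi_j^{k+T}\le e^{2\omega T}\Big(1-\frac{c\eta}{2T}\Big)\|\psi^k\|_\infty\le e^{-2\omega T}\|\psi^k\|_\infty.$$

Together with (7), this gives $\|\psi^k\|_\infty\le e^{4\omega T}e^{-2\omega k}\|\psi^0\|_\infty$ for all $k$. The result follows from $4\omega T\le0.01$ and the bounds on $\Psi$. ∎

With $\delta=0$, the tuning in (ii) uses only $N$, $\mu$ and $\ell$. By comparison, the fixed step in [1, Th. 2] depends on the network even when the PF eigenvector is computed online. Taking $\delta>0$ gives our main result.

**Corollary 1.** Fix $N\ge3$, $T\ge1$, $0<\eta\le\frac1{2N}$ and $\Gamma\ge4N$. Call a rule *$\kappa$-admissible* if, for each game with condition number at most $\kappa$, there is $\bar\alpha>0$ such that (1)-(2) converges for all constant steps in $(0,\bar\alpha]$, all initial conditions, and all networks satisfying Standing Assumption 2 with these $T,\eta$. The least memory of a $\kappa$-admissible rule with spread at most $\Gamma$ is

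$$N(N-2)\log_2\kappa+O(1)\quad\text{bits},$$

where the $O(1)$ term is bounded in terms of $N,T,\eta,\Gamma$. □

*Proof.* Every sequence in $\mathcal W_{\rm c}$ satisfies Standing Assumption 2, so Theorem 2 gives the lower bound.

For the upper bound, take Algorithm 1 with $1/\delta=\lceil100\kappa/\chi\rceil$, which is $\kappa$-admissible by Theorem 3(i). Each $y_i^k$ takes at most $(N-1)(1+1/\delta)^{N-2}$ values. If $W^k\in\mathcal W_{\rm c}$, then $\hat y^k_{i,l}\ge w^k_{i,l}\ge\frac1{2N}$ for all $l$. Hence $\varphi_i^k\in[\frac1{2N},2]$, and the spread is at most $4N$. ∎

*Remark 3.* For $N=2$, Algorithm 1 has the single state $y_i=e_i$ and the gains $\varphi_i^k=2(1-w_{i,i}^k)$. The condition $N\ge3$ in Theorem 1 is therefore necessary. □

*Remark 4.* On a fixed network with $\delta=0$, averaging (5) with the weights $q$ gives $|\sum_{k<K}(q_i\varphi_i^k-q_j\varphi_j^k)|\le2$ for all $i,j,K$. In time average, the gains thus have the same proportions as the factors $1/q_i$ of [1]. □

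## V. Conclusion

Rescaling the pseudo-gradient steps extends to jointly connected row stochastic networks, but for three or more agents the rescaling must remember the past. With bounded spread, the optimal memory amounts to $N-2$ numbers per agent, each stored to precision of order $1/\kappa$.

We have not determined the exact memory when the spread grows with $\kappa$, or when only equal-neighbor weights occur.

## Appendix

### 1) Proof of Lemma 1

The gains take finitely many values, so we can choose $\alpha_0$ with $\alpha_0\varphi_i^k<1$ always. Start with all estimates equal to $\mathbf 1$. All entries then remain positive. After the last nonzero gain of agent $i$, the quantity $\min_j\boldsymbol x_{j,i}^k$ is nondecreasing, so it does not tend to $x_i^*=0$.

The matrices have positive diagonals, so $d_i$ is a combination of the gains of agent $i$ along the loop with positive coefficients. If $d_i=0$, these gains all vanish. It then suffices to reach $s^*$ and repeat the loop forever. ∎

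### 2) Proof of Lemma 2

Concatenations of the two loops have ratios $r'$ of drift entries $a$ and $b$ that are dense between $r$ and $d_a/d_b$. We may therefore replace the second loop by one with

$$\varepsilon:=\frac{|r'-r|}{r'+r}\in\Big[\frac{\varepsilon_0}2,\varepsilon_0\Big].$$

Let $\rho:=(r+r')/2$ and $K:=\max\{r,1/r\}$. The two loops have ratios $\rho(1+\gamma)$ with $\gamma=\pm\varepsilon$, and $\max\{\rho,1/\rho\}\le2K$.

Set $\mu:=\varepsilon_0/(99\sqrt K)$ and

$$J_a=\tfrac\mu2x_a^2+x_ax_b,\qquad J_b=\tfrac\mu2x_b^2-x_ax_b,\qquad J_i=\tfrac\mu2x_i^2\quad(i\ne a,b).$$

Then $x^*=0$ and $\kappa=\sqrt{1+\mu^2}/\mu\le100\sqrt K/\varepsilon_0$.

Start with all estimates equal to $\mathbf 1$, lead the rule to $s^*$, and then concatenate copies of the two loops. Let $k_\nu$ be the starting time of loop $\nu\ge0$, and let

$$\xi^\nu:=\tfrac1N\textstyle\sum_j(\boldsymbol x_{j,a}^{k_\nu},\boldsymbol x_{j,b}^{k_\nu}).$$

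For small $\alpha_0$ we have $\xi^0\ne0$. Coordinates $a,b$ evolve independently of the others, and the first averaging in a loop sets them to $\xi^\nu$ at every agent. Expanding (1)-(2) in the steps and using (3) gives

$$\xi^{\nu+1}=\xi^\nu-\alpha^{k_\nu}\begin{bmatrix}d_a&0\\0&d_b\end{bmatrix}\begin{bmatrix}\mu&1\\-1&\mu\end{bmatrix}\xi^\nu+O(E_\nu\|\xi^\nu\|).\tag{8}$$

Here $d$ is the drift of loop $\nu$, and $E_\nu:=(\alpha^{k_\nu})^2+\alpha^{k_\nu}-\alpha^{k_{\nu+1}}$. For $\alpha_0\le1$, the implied constant depends only on the game and the two loops.

Use the coordinates $(u,v):=(\xi_1,\sqrt\rho\,\xi_2)=R(\cos\vartheta,\sin\vartheta)$. The vector field in (8) becomes $d_b\sqrt\rho$ times

$$\big(-(1+\gamma)v,\ u\big)-\mu\big((1+\gamma)\sqrt\rho\,u,\ v/\sqrt\rho\big).\tag{9}$$

At time $k_\nu$, select the loop with $\gamma=-\varepsilon$ if $uv\ge0$, and the one with $\gamma=\varepsilon$ otherwise. Let

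$$V:=\log R+\frac\varepsilon{32}\sin4\vartheta.$$

The derivative of $V$ along the first term of (9) is

$$\frac\varepsilon2|\sin2\vartheta|+\frac\varepsilon8(1-2\sin^22\vartheta)(1+\gamma\sin^2\vartheta)\ge\frac\varepsilon{16}\ge\frac{\varepsilon_0}{32},$$

because $1+\gamma\sin^2\vartheta\in[\frac12,\frac32]$. The second term has norm at most $\frac32\sqrt{2K}\mu R$, and $\|\nabla V\|\le1.01/R$. Its contribution is thus at most $3\mu\sqrt K=\varepsilon_0/33$ in absolute value. The total derivative is therefore bounded below by a positive constant.

The Hessian of $V$ is $O(R^{-2})$. Taylor's theorem and (8) give constants $c_1,c_2>0$ such that, for all small $\alpha_0$,

$$V(\xi^{\nu+1})\ge V(\xi^\nu)+c_1\alpha^{k_\nu}-c_2E_\nu.$$

If also $\alpha_0\le c_1/c_2$, summing gives $V(\xi^\nu)\ge V(\xi^0)-c_2\alpha_0$ for all $\nu$. Hence $\xi^\nu\not\to0$. ∎

### 3) Proof of Theorem 1

Take $\mathcal A=\mathcal W_{\rm eq}$, and suppose that the rule fails in no quadratic game. By Lemmas 1 and 2, all drifts are multiples of one positive vector $d^0$. For this proof, divide column $i$ of every response, and the gain of agent $i$, by $d_i^0$. Recursion (3) still holds, and now $\mathbf 1^\top Z(w)\in\mathbb R\mathbf 1^\top$ for every loop $w$. All words below begin with $U_0$ and are read from $s^*$.

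*Step 1: the state determines part of the response.* Let $w,w'$ end in the same state, and let $\Delta:=Z(w)-Z(w')$. Append to both words a letter $W$, then $U_0$, then a common word returning to $s^*$. The responses of the resulting loops differ by $U_0W\Delta$. Hence $\mathbf 1^\top W\Delta\in\mathbb R\mathbf 1^\top$ for all $W\in\mathcal A$.

Taking $W=U_0$ and $W=W_{a,\{a,b\}}$ shows that $(e_a+e_b)^\top\Delta\in\mathbb R\mathbf 1^\top$ for all distinct $a,b\le3$. So each of the first three rows of $\Delta$ is a multiple of $\mathbf 1^\top$.

Define linear functionals on $\mathbb R^N$ by

$$f_1(v)=v_2-v_3,\qquad f_2(v)=v_3-v_1,\qquad f_3(v)=v_1-v_2.$$

Let $z_j$ denote row $j$ of $Z(w)$, and set $\sigma(w):=\sum_{a=1}^3f_a(z_a)$. By the above, $\sigma(w)$ depends only on the final state. Its values therefore generate a finitely generated additive subgroup $\Lambda$ of $\mathbb R$.

*Step 2: $\Lambda=2\Lambda$.* Fix $w$ and $\{a,b,c\}=\{1,2,3\}$, and put $t_j:=f_a(z_j)$. Since $f_i(e_i)=0$ for $i\le3$, the gains in the last round do not affect $\sigma(wW)$. For fixed $a$, the matrices $W_{a,B}$ differ only in row $a$. Hence

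$$\sigma(wW_{a,\{a,b\}})-\sigma(wW_{a,\{a,c\}})=\tfrac12(t_b-t_c)\in\Lambda,$$

$$\sigma(wW_{a,\{a,b\}})-\sigma(wW_{a,\{a,b,c\}})=\tfrac16(t_a+t_b-2t_c)\in\Lambda.$$

Thus $t_b-t_c$ and $t_a+t_b-2t_c$ lie in $2\Lambda$, and so does their difference $t_a-t_c$. It follows that

$$f_a(z_i-z_j)\in2\Lambda\qquad\text{for all }a,i,j\in\{1,2,3\}.\tag{10}$$

Since $f_1+f_2+f_3=0$, we get $\sigma(w)=\sum_af_a(z_a-z_1)\in2\Lambda$. Therefore $\Lambda=2\Lambda$. A finitely generated subgroup of $\mathbb R$ is free of finite rank, so $\Lambda=\{0\}$.

*Step 3.* If $w$ ends with $U_0$ and its last gain vector is $\varphi$, then $z_1-z_2=\varphi_1e_1-\varphi_2e_2$. By (10), $\varphi_1=-f_2(z_1-z_2)=0$. So agent 1 has only zero gains when $U_0$ is repeated from $s^*$, and Lemma 1 gives a contradiction. ∎

### 4) Proof of Theorem 2

Rescaling the steps, we may assume that the gains on $\mathcal W_{\rm c}$ lie in $[1,\Gamma]$. For $h\in\mathcal I$, let $p_h:=\frac1{2N}\mathbf 1+\frac12e_h$ and $U_h:=\mathbf 1p_h^\top$. We use the alphabet $\mathcal A=\{U_0,\dots,U_N\}\cup\mathcal P$, where the finite set $\mathcal P\subset\mathcal W_{\rm c}$ is specified below for each bound.

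By (3), each gain enters the drift with a coefficient in $[\frac1{2N},1]$. A loop of length $L$ thus has $L/(2N)\le d_i\le\Gamma L$. Fix one loop, with drift $d^0$, and put

$$r_{ab}:=d_a^0/d_b^0\le2N\Gamma,\qquad g_{ab}:=e_a-r_{ab}e_b.$$

*Forks.* A *fork* at $(s,h)$ is a pair of words that begin with $U_h$, differ only in their last letter, and lead from state $s$ to the same state. Afterwards the rule cannot tell which of the two occurred. Let $\Delta$ be the difference of their responses.

Suppose that a fork and a label $(a,b)$, $a\ne b$, have been chosen for every state $s$ and every $h\in\{0,\dots,N\}$. Since $e_j=2p_j-\frac1N\sum_{h=1}^Np_h$, each fork has an index $h'\in\mathcal I$ with

$$|p_{h'}^\top\Delta g_{ab}|\ge\tfrac13\|\Delta g_{ab}\|_\infty.$$

Start with the fork at $(s^*,0)$. Follow each fork by the fork at $(s',h')$, where $s'$ is its final state. After $B$ forks, append a tail of at most $S$ letters that begins with $U_{h'}$ and returns to $s^*$.

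Each of the $2^B$ choices of words gives a loop. Since $WU_h=U_h$ for every row stochastic $W$, its drift is

$$d=\sum_{\nu=1}^BZ_\nu^\top p_{h'_\nu}+d^{\rm tail}.$$

Here $Z_\nu$ is the response of the word chosen in fork $\nu$, and $d^{\rm tail}$ does not depend on the choices. Compare the choices that maximize and minimize $d^\top g_{ab}$. For each $(a,b)$, one of these two loops satisfies

$$|d_a-r_{ab}d_b|\ge\frac16\sum_{\nu\text{ with label }(a,b)}\|\Delta_\nu g_{ab}\|_\infty.\tag{11}$$

*First bound.* Let $m:=\lfloor S^{1/(N(N-2))}\rfloor$ and $\theta:=1/(2N^2m)$, and let $j^+$ be the cyclic successor of $j$ in $\mathcal I$. Let $\mathcal P$ consist of the row stochastic matrices with

$$w_{j,j^+}=\tfrac1N,\qquad w_{j,l}\in\tfrac1N+\{0,\theta,\dots,m\theta\}\quad(l\ne j,j^+).$$

Their diagonal entries are at least $\frac1{2N}$, and $|\mathcal P|=(m+1)^{N(N-2)}>S$.

After reading $U_h$ from $s$, with gain matrix $\Phi$, two distinct letters $W,W'\in\mathcal P$ must lead to the same state. This gives a fork of length two, and $\Delta$ agrees with $(W-W')\Phi$ off the diagonal. For some $j$ and some $l\ne j,j^+$, we have $|\Delta_{j,l}|\ge\theta$ and $\Delta_{j,j^+}=0$. With the label $(a,b)=(l,j^+)$, this gives $\|\Delta g_{ab}\|_\infty\ge\theta$.

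Take $B=S$, so that the loops have length at most $3S$. Some label $(a,b)$ occurs at least $S/N^2$ times. By (11), some loop satisfies

$$|d_a-r_{ab}d_b|\ge\frac{S\theta}{6N^2},\qquad d_a+r_{ab}d_b\le3S\Gamma(1+2N\Gamma)\le9SN\Gamma^2.$$

Thus (4) holds with $\varepsilon_0=1/(108N^5\Gamma^2m)$. Lemma 2 gives failure with $\kappa\le100\sqrt{2N\Gamma}\cdot108N^5\Gamma^2m$, which proves the first bound.

*Second bound.* Now let $m:=\lfloor S^{1/(N-2)}\rfloor$ and $\theta:=1/(2Nm)$. For $a\ne b$, let $\mathcal P_{ab}$ consist of the matrices

$$U_0+t(e_a-e_b)^\top,\qquad t_a=t_b=0,\quad t_j\in\{0,\theta,\dots,m\theta\}\quad(j\neq a,b).$$

Then $|\mathcal P_{ab}|=(m+1)^{N-2}>S$. Take $\mathcal P:=\bigcup_{a\ne b}\mathcal P_{ab}$.

Sorting the entries of $d^0$ gives a pair $(a,b)$ with $1\le r_{ab}\le(2N\Gamma)^{1/(N-1)}$. We use this label for all forks, and write $r:=r_{ab}$ and $g:=g_{ab}$. Call $\varphi_a+r\varphi_b$ the *size* of a round, and call the sum of the sizes the *mass* of a word.

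By (3), the vector $\zeta_t:=Z_tg$ obeys

$$\zeta_{t+1}=W_t\zeta_t+\varphi_a^te_a-r\varphi_b^te_b.$$

Hence $\operatorname{osc}(\zeta)$ is at most the mass accumulated so far. Consequently, $\zeta_a-\zeta_b$ is at least the size of the last round minus the mass of the preceding rounds.

To build the fork at $(s,h)$, begin with $U_h$. As long as some letter of $\mathcal A$ would have size larger than three times the current mass, append it. The sizes are positive and bounded, so this process stops, say at mass $M$. The last round accounts for at least $3M/4$, and hence $\zeta_a-\zeta_b\ge M/2$.

Complete the fork with two distinct letters of $\mathcal P_{ab}$, with parameters $t,t'$, that lead to the same state. Both words have mass at most $4M$. For $j\ne a,b$ we have $[\Delta g]_j=(t_j-t'_j)(\zeta_a-\zeta_b)$, so $\|\Delta g\|_\infty\ge\theta M/2$.

Let $\bar M$ be the sum of the values $M$ over the $B$ forks. Since $\bar M\ge B$, the tail has mass at most $\bar M$ for large $B$. By (11), some loop then satisfies

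$$|d_a-rd_b|\ge\theta\bar M/12,\qquad d_a+rd_b\le5\bar M.$$

Lemma 2, with $\varepsilon_0=1/(120Nm)$, gives failure with $\kappa\le12000\,Nm\,(2N\Gamma)^{1/(2N-2)}$. ∎

### 5) Proof of Lemma 3

Let $\tau:=\alpha\ell\le0.01$. Since $G$ is $\ell$-Lipschitz and $G(0)=0$,

$$|H_y(u)-H_y(x)|\le\operatorname{osc}(y)\,\ell\,\|u-x\|(\|u\|+\|x\|).\tag{12}$$

In particular, $|H_y(u)|\le\operatorname{osc}(y)\ell\|u\|^2$, so the maximum defining $\Psi$ is attained for $y\in[0,1]^N$. For each $u$, the expression being maximized is a convex function of $x$ plus a linear function of $y$. Hence $\Psi$ is jointly convex.

Comparing a maximizer $u$ with the choice $u=x$, and using (12), gives $\|u-x\|\le4\tau(2\|x\|+\|u-x\|)$. Therefore

$$\|u-x\|\le8.4\,\tau\|x\|.\tag{13}$$

The choice $u=x$ gives $\Psi\ge0.98\|x\|^2$, and (13) gives $\Psi\le1.03\|x\|^2$.

For the descent inequality, write $(x,y)$ for $(\hat{\boldsymbol x}_i^k,\hat y_i^k)$, $(x^+,y^+)$ for the updated pair, and $\varphi$ for $\varphi_i^k$. Both updates change only block $i$, according to

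$$x_i^+=x_i+\lambda v,\qquad v:=p-x_i,\qquad p:=\mathrm{proj}_{\Omega_i}(x_i-\beta F_i(x)).$$

Here $(\lambda,\beta)=(1,\alpha\varphi)$ for (2), and $(\lambda,\beta)=(\varphi/2,2\alpha)$ for (6). In both cases, $\lambda\beta=\alpha\varphi$, $\varphi\le2\lambda\le2$ and $\beta\le2\alpha$.

Since $0=\mathrm{proj}_{\Omega_i}(-\beta F_i(0))$, nonexpansiveness gives $\|p\|\le\|x_i-\beta G_i(x)\|$. It follows that $\|x^+\|\le(1+2\tau)\|x\|$. Let $u$ be a maximizer for $\Psi(x^+,y^+)$. By (13),

$$\|u-x^+\|\le9\tau\|x\|,\qquad\|u\|\le1.11\|x\|,\qquad\|u-x\|\le9\tau\|x\|+\|v\|.$$

Using the same $u$ in the definition of $\Psi(x,y)$, together with (5), gives

$$\Psi(x^+,y^+)-\Psi(x,y)\le A+2\alpha\varphi H_{e_i}(u)+2\alpha H_{r_i^k}(u),$$

where

$$\begin{aligned}A&:=\|x^+\|^2-\|x\|^2-\tfrac12\|x^+-u\|^2+\tfrac12\|x-u\|^2\\&=2\lambda\langle p,v\rangle-\lambda\langle x_i^+-u_i,v\rangle-\lambda\big(2-\tfrac32\lambda\big)\|v\|^2.\end{aligned}$$

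We bound the three terms in turn.

- The projection inequality gives $\langle v+\beta F_i(x),p\rangle\le0$, and the equilibrium condition gives $\langle F_i(0),p\rangle\ge0$. Thus $\langle p,v\rangle\le-\beta\langle G_i(x),x_i+v\rangle$, and
$$A\le-2\alpha\varphi\langle G_i(x),x_i\rangle+\lambda\big(13\tau\|x\|\|v\|-\tfrac12\|v\|^2\big).$$
- Strong monotonicity gives $H_{e_i}(x)\le\langle G_i(x),x_i\rangle-\frac\mu N\|x\|^2$. By (12) and $\varphi\le2\lambda$,
$$2\alpha\varphi H_{e_i}(u)\le2\alpha\varphi\Big(\langle G_i(x),x_i\rangle-\frac\mu N\|x\|^2\Big)+9\lambda\tau\|x\|\big(9\tau\|x\|+\|v\|\big).$$
- The rounding term is at most $2\tau\delta\|u\|^2\le2.5\,\tau\delta\|x\|^2$.

Add the three bounds and use $22\tau\|x\|\|v\|-\frac12\|v\|^2\le242\tau^2\|x\|^2$. This gives

$$\Psi(x^+,y^+)-\Psi(x,y)\le\Big(-\frac{2\alpha\mu\varphi}N+323\lambda\tau^2+2.5\,\tau\delta\Big)\|x\|^2.$$

The claim follows from $\Psi(x,y)/1.03\le\|x\|^2\le\Psi(x,y)/0.98$. ∎

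## References

[1] M. Bianchi and S. Grammatico, "Nash equilibrium seeking under partial-decision information over directed communication networks," arXiv:2009.04981, 2020.

[2] M. Bianchi and S. Grammatico, "Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate," *IEEE Control Systems Letters*, vol. 5, no. 2, pp. 499–504, 2021.

[3] C. Xi, V. S. Mai, R. Xin, E. H. Abed, and U. A. Khan, "Linear convergence in optimization over directed graphs with row-stochastic matrices," *IEEE Transactions on Automatic Control*, vol. 63, no. 10, pp. 3558–3565, 2018.

[4] D. T. A. Nguyen, D. T. Nguyen, and A. Nedić, "Distributed Nash equilibrium seeking over time-varying directed communication networks," arXiv:2201.02323.

[5] D. T. A. Nguyen, M. Bianchi, F. Dörfler, D. T. Nguyen, and A. Nedić, "Nash equilibrium seeking over digraphs with row-stochastic matrices and network-independent step-sizes," arXiv:2309.07897.

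[6] Y. Lou, Y. Hong, L. Xie, G. Shi, and K. H. Johansson, "Nash equilibrium computation in subnetwork zero-sum games with switching communications," arXiv:1312.7050.

[7] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[8] B. Awerbuch, "Complexity of network synchronization," *Journal of the ACM*, vol. 32, no. 4, pp. 804–823, 1985.

[9] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Transactions on Automatic Control*, vol. 62, no. 9, pp. 4811–4818, 2017.

[10] F. Facchinei and J. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2007.

[11] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[12] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel Journal of Mathematics*, vol. 55, pp. 257–266, 1986.
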